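# Fitting Gaussian Maximal Ancestral Graphs Is NP-Hard Even When the Model Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based learning of maximal ancestral graphs (MAGs) requires fitting each candidate graph to data. This paper studies that step for Gaussian MAGs without undirected edges. We show that, unless NP ⊆ BPP, no polynomial-time algorithm can always fit a given MAG of bounded degree to within total variation distance 0.99, even when the data come from that MAG. The hard instances are ill-conditioned, yet maximum likelihood fits them from $O(n^2)$ observations on $n$ variables. We also show that the population likelihood of a correct four-node MAG can have a false local maximum. Both difficulties disappear when no node is joined to a proper ancestor by a path of bi-directed edges. Finally, the maximum likelihood estimate is unique for all nonsingular data if and only if single edge replacements turn the MAG into a DAG.

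## 1 Introduction

Maximal ancestral graphs (MAGs) [Richardson and Spirtes, 2002] describe the conditional independences that remain when some variables of a directed acyclic graph (DAG) are hidden. [Tian, 2005] determined when changing one edge of a MAG preserves Markov equivalence, and [Zhang and Spirtes, 2005] proved that such changes connect each equivalence class of MAGs without undirected edges. Both papers aimed to do for MAGs what [Chickering, 1995] had done for DAGs, with score-based structure learning as an intended application. Several such learning algorithms now exist [Triantafillou and Tsamardinos, 2016, Rantanen *et al.*, 2021, Claassen and Bucur, 2022, Hu and Evans, 2024].

A search needs a score as well as moves, and for Gaussian data the usual score is a penalized maximum likelihood. For a DAG it takes one regression per node. For a MAG it is computed by local ascent [Chaudhuri *et al.*, 2007, Drton *et al.*, 2009], and the likelihood may have several modes [Drton and Richardson, 2004].

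Known results suggest that this matters little when the model is correct. Gaussian MAG models are smooth and their parameters are identified [Richardson and Spirtes, 2002]. In the bivariate regression model of [Drton and Richardson, 2004], the probability of multiple modes vanishes as the sample grows. For linear covariance models, which include graphs with only bi-directed edges, [Zwiernik *et al.*, 2017] showed that suitably started ascent reaches the global maximum with high probability, given a sample size linear in the dimension.

In this paper we show that general MAGs behave differently. Suppose the true graph is known, has bounded degree, and has no undirected edges. Unless NP ⊆ BPP, no polynomial-time algorithm can always find Gaussian parameters that are even roughly right, or test whether the graph fits (Theorem 3). A quadratic number of observations suffices for both tasks, so the obstacle is computational. The hard covariance matrices have a condition number that grows polynomially with the sample size. To our knowledge, no hardness result for fitting a given MAG was previously known. The closest results in form concern learning within a prescribed class of formulas [Pitt and Valiant, 1988] and ill-conditioned sparse regression [Zhang *et al.*, 2014]. There the algorithm must select a discrete structure, whereas here the structure is supplied.

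We then ask when fitting is easy. We give a class of MAGs, containing DAGs and bi-directed graphs, for which correct models can be fitted in polynomial time (Theorem 5), although approximating the maximum likelihood for arbitrary data stays NP-hard (Theorem 6). We also characterize, through Tian's edge replacements, the MAGs whose estimate is unique for all nonsingular data (Theorem 7). Earlier, [Drton and Richardson, 2008] removed arrowheads from bi-directed graphs to speed up fitting, and [Améndola *et al.*, 2024] proved that an undirected Gaussian model has maximum likelihood degree one exactly when its graph is chordal.

Section 2 explains the source of the difficulty on four nodes. Section 3 fixes notation and quotes the results we use. Section 4 states our theorems, which are proved in the Appendix.

## 2 A Quadratic Equation in a MAG

Consider the MAG

$$X\to Q\to Y,\qquad Q\leftrightarrow Z\leftrightarrow Y. \tag{1}$$

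Let $\alpha$ and $\beta$ be the coefficients of $X\to Q$ and $Q\to Y$. Suppose the data show that $Z$ is very nearly $a_1X+a_2Q+a_3Y$. A fitted distribution with high likelihood must reproduce this near-identity. The graph also requires $\mathrm{Cov}(Z,X)=0$. Together these force

$$a_1+a_2\alpha+a_3\alpha\beta\approx0 .$$

The fit is therefore confined to a narrow band around a hyperbola, and each branch can carry a mode.

The equation can be enforced far more precisely than $\alpha$ and $\beta$ can be estimated. A sample may thus reveal that the coefficients solve a quadratic equation while saying almost nothing about which solution is the true one. With many nodes like $Z$, fitting the graph amounts to solving a system of such equations.

## 3 Notation, Definitions, and Theorems

All graphs have $n$ nodes, directed and bi-directed edges, and at most one edge per pair. We call $X$ a *parent* of $Y$ if $X\to Y$ and a *spouse* of $Y$ if $X\leftrightarrow Y$, and write $X\ast\!\!\to Y$ when either holds. $Pa(Y)$ is the set of parents of $Y$. Every node counts as its own ancestor. An internal node of a path is a *collider* if both of its edges on the path point into it. A *district* is a connected component of the bi-directed edges, possibly a single node.

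**Definition 1 (MAG)** *A graph is* ancestral *if $X$ is not an ancestor of $Y$ whenever $Y\ast\!\!\to X$. A path is* inducing *if each internal node is a collider and an ancestor of an endpoint. A* MAG *is an ancestral graph in which no inducing path joins two non-adjacent nodes.*

A MAG encodes conditional independences by m-separation, and any two non-adjacent nodes are m-separated by some set [Richardson and Spirtes, 2002]. MAGs with the same m-separations are *Markov equivalent*.

We identify nodes with zero-mean Gaussian variables, collected in a vector $V$.

**Definition 2 (Gaussian model)** *The model $\mathcal N(M)$ of a MAG $M$ consists of the matrices*
$$\Sigma=(I-B)^{-1}\Omega(I-B)^{-\top},$$
*where $B_{YX}=0$ unless $X\to Y$, and $\Omega$ is positive definite with $\Omega_{XY}=0$ unless $X=Y$ or $X\leftrightarrow Y$.*

Equivalently, $V=BV+\varepsilon$ with $\mathrm{Cov}(\varepsilon)=\Omega$.

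**Theorem 1** [Richardson and Spirtes, 2002, Section 8] *Let $M$ be a MAG.*

1. *$\mathcal N(M)$ is the set of positive definite matrices that satisfy the conditional independences encoded by $M$.*
2. *For $\Sigma\in\mathcal N(M)$, the row of $B$ for $Y$ holds the coefficients of the regression of $Y$ on $Pa(Y)$. In particular, $(B,\Omega)$ is a smooth function of $\Sigma$.*

So Markov equivalent MAGs have the same model. The model is closed in the positive definite cone and is invariant under changing the signs of variables.

For positive definite $S$ and $\Sigma$, put

$$D(S,\Sigma)=\mathrm{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-n,\qquad \mathrm{dev}_M(S)=\min_{\Sigma\in\mathcal N(M)}D(S,\Sigma).$$

$D$ is twice the Kullback-Leibler divergence of the corresponding Gaussians. If $S$ is the covariance matrix of $N$ observations, the minimizers are the maximum likelihood estimates (MLEs), and $N\,\mathrm{dev}_M(S)$ is the deviance. The *population likelihood* is obtained by taking $S$ to be the true covariance matrix. We write $TV(S,\Sigma)$ for the total variation distance between the two Gaussians.

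A path $(W,Q_1,\dots,Q_k,X,Y)$ with $k\ge1$ is *discriminating for $X$* if $W$ is not adjacent to $Y$ and each $Q_i$ is a collider on the path and a parent of $Y$.

**Definition 3 (blanketed edge)** [Tian, 2005] *An edge $X\leftrightarrow Y$ is* blanketed against $X$ *if*

1. *$Pa(X)\subseteq Pa(Y)$, and*
2. *each spouse $Z\ne Y$ of $X$ is either a spouse of $Y$, or a parent of $Y$ such that no discriminating path for $X$ ends in $Z,X,Y$.*

*An edge $X\to Y$ is* blanketed *if these conditions hold and it is the only directed path from $X$ to $Y$.*

**Theorem 2** [Tian, 2005, Theorem 3] *In a MAG, replacing a blanketed $X\to Y$ by $X\leftrightarrow Y$, or replacing an $X\leftrightarrow Y$ that is blanketed against $X$ by $X\to Y$, gives a Markov equivalent MAG.*

When an algorithm is given observations, it may request independent draws from a Gaussian with unknown covariance $\Sigma^*$. Each binary digit that it reads costs one step. The eigenvalues of $\Sigma^*$ are promised to lie in $[2^{-n},2^n]$, and polynomial time means polynomial in $n$.

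## 4 Fitting a Given MAG

Our main result is the following.

**Theorem 3** *Consider MAGs $M$ in which every node is adjacent to at most 45 others.*

1. *For every positive integer $c$, it is NP-hard to distinguish $\mathrm{dev}_M(S)\le2^{-n^c}$ from $\mathrm{dev}_M(S)\ge n^c$, given $M$ and a rational positive definite $S$.*
2. *Unless NP ⊆ BPP, there is no randomized polynomial-time algorithm that, given $M$ and observations from any $\Sigma^*\in\mathcal N(M)$, outputs with probability at least $2/3$ the parameters of some $\hat\Sigma\in\mathcal N(M)$ with $TV(\hat\Sigma,\Sigma^*)\le0.99$.*
3. *Unless NP ⊆ BPP, there is no randomized polynomial-time test that, given $M$ and observations, distinguishes with error at most $1/3$ between $\Sigma^*\in\mathcal N(M)$ and $TV(\Sigma^*,\Sigma)\ge0.99$ for all $\Sigma\in\mathcal N(M)$.*

*With unlimited computation, $80n^2$ observations suffice for the tasks in 2 and 3, for every MAG.*

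Theorem 3 is a worst-case statement. It does not conflict with the consistency of regression estimators for a fixed $\Sigma^*$. It says that an efficient estimator needs a sample size that depends on the conditioning of $\Sigma^*$, whereas the MLE does not.

The next theorem shows that false modes need neither extreme parameters nor a small sample.

**Theorem 4** *Let $M$ be the MAG (1). Let $\xi_1,\dots,\xi_4$ be independent standard normal, and let $\Sigma^*$ be the covariance matrix of*
$$X=\xi_1,\qquad Q=X+\xi_2,\qquad Y=\xi_3,\qquad Z=\xi_2+\xi_3+\xi_4/7 .$$
*Then $\Sigma^*\in\mathcal N(M)$. For every $S$ in a neighborhood of $\Sigma^*$, the likelihood has a local maximum that is not global, at which the coefficient of $X\to Q$ is negative.*

The false mode thus occurs with probability tending to one as the sample grows. Disjoint copies of (1) give $2^{n/4}$ modes.

In (1), the node $Q$ lies in the same district as its child $Y$. Excluding such pairs removes both difficulties.

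**Definition 4 (flat MAG)** *A MAG is* flat *if no district contains both a node and a proper ancestor of that node.*

DAGs, bi-directed graphs and multivariate regression chain graphs are flat.

**Theorem 5** *Let $M$ be a flat MAG.*

1. *If $S\in\mathcal N(M)$, then $S$ is the only stationary point of $D(S,\cdot)$ on $\mathcal N(M)$.*
2. *Given a rational positive definite $S$ with $\mathrm{dev}_M(S)\le1/32$, one can find in polynomial time a $\hat\Sigma\in\mathcal N(M)$ with $D(S,\hat\Sigma)\le17n\,\mathrm{dev}_M(S)$.*
3. *For $0<\epsilon<1$, from $O(n^3/\epsilon^2)$ observations from any $\Sigma^*\in\mathcal N(M)$, one can find in time polynomial in $n$ and $1/\epsilon$ a $\hat\Sigma\in\mathcal N(M)$ that satisfies $TV(\hat\Sigma,\Sigma^*)\le\epsilon$ with probability at least $0.9$.*

The estimator combines the generalized least squares ideas of [Zellner, 1962] and [Anderson, 1973]. The theorem also applies to any MAG that has been made flat by the replacements of Theorem 2.

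A search must also score graphs that fit badly, and then flatness does not help.

**Theorem 6** *For every positive integer $c$, it is NP-hard to approximate $\mathrm{dev}_M(S)$ within additive error $n^c$, even when all edges of $M$ are bi-directed.*

The last theorem identifies the MAGs whose likelihood is well behaved for all data.

**Theorem 7** *For a MAG $M$ the following are equivalent.*

1. *The MLE is unique for every positive definite $S$.*
2. *The likelihood has exactly one stationary point for every positive definite $S$.*
3. *$M$ is Markov equivalent to a DAG.*
4. *$M$ can be turned into a DAG by repeatedly replacing an edge $X\leftrightarrow Y$ that is blanketed against $X$ by $X\to Y$.*

Table 1 summarizes the computational results.

| Class of MAGs | Fitting data from the model | Scoring arbitrary data |
|---|---|---|
| Equivalent to a DAG | closed form | closed form |
| Flat | polynomial time | NP-hard |
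| General, even of bounded degree | hard unless NP ⊆ BPP | NP-hard |

Table 1: The cost of fitting a given Gaussian MAG.

## 5 Conclusion

For Gaussian DAGs, the difficulty of score-based learning lies in the search. For Gaussian MAGs, a single evaluation of the score is already intractable in the worst case, even for a sparse graph that generated the data. Single edge replacements remove the possibility of multiple estimates exactly when they lead to a DAG, and they make a correct model easy to fit whenever they lead to a flat MAG. We have shown only that flatness is sufficient. Characterizing the MAGs whose population likelihood has no false stationary points remains open, as do the corresponding questions for discrete variables.

## Appendix

We write $S\approx_\Lambda\Sigma$ if the variance of every linear form under $\Sigma$ is within a factor $\Lambda$ of its variance under $S$. With $\phi(\lambda)=1/\lambda+\log\lambda-1$, we have $D(S,\Sigma)=\sum_i\phi(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $S^{-1}\Sigma$.

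**Lemma 1** *Let $S$ and $\Sigma$ be positive definite.*

1. *The total variation distance between $N$ draws from $S$ and $N$ draws from $\Sigma$ is at most $\frac12\sqrt{N\,D(S,\Sigma)}$.*
2. *If $D(S,\Sigma)\le K$, then $S\approx_\Lambda\Sigma$ with $\Lambda=3^{K+1}$.*
3. *If $TV(S,\Sigma)\le0.995$, then $S\approx_\Lambda\Sigma$ with $\Lambda=400^4$.*
4. *If $\Sigma$ is block diagonal and $S_0$ is the corresponding block diagonal part of $S$, then $D(S,\Sigma)\ge\log\det S_0-\log\det S$.*
5. *If $S$ is the sample covariance matrix of $N\ge80n^2$ draws from $\Sigma$, then $D(S,\Sigma)\le20n^2/N$ with probability at least $0.9$.*

**Proof:**

1. This is Pinsker's inequality.
2. If $\lambda\ge1$ and $\phi(\lambda)\le K$, then $\log\lambda\le K+1$. If $\lambda<1$, then $1/(2\lambda)\le1/\lambda+\log\lambda\le K+1$.
3. Suppose a linear form has variance $1$ under one distribution and $r>400^4$ under the other. Its absolute value is at most $r^{1/4}$ with probability at least $1-r^{-1/2}$ under the first, and at most $r^{-1/4}$ under the second. So $TV\ge1-2r^{-1/4}>0.995$.
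4. We have $D(S,\Sigma)=D(S_0,\Sigma)+\log\det S_0-\log\det S$.
5. Let $s_i$ be the eigenvalues of $\Sigma^{-1}S$. Then $E\sum(s_i-1)^2=n(n+1)/N$. By Markov's inequality, the sum is at most $20n^2/N\le1/4$ with probability at least $0.9$. In that case every $s_i\ge1/2$, so $s_i-1-\log s_i\le(s_i-1)^2$. □

By part 2 the sublevel sets of $D(S,\cdot)$ are compact. Hence it attains its minimum on every nonempty closed subset of $\mathcal N(M)$.

### The construction for Theorem 3

We reduce from Exact Cover by 3-Sets, which is NP-complete even if no element lies in more than three sets [Garey and Johnson, 1979, problem SP2]. Thus we are given a family $\mathcal E$ of nonempty subsets of $\{1,\dots,m\}$, each of size at most three, and each index lies in exactly three of them. A *solution* is a vector $u\in\{0,1\}^m$ with
$$\sum_{i\in e}u_i=1\qquad\text{for all }e\in\mathcal E .$$

If each entry of a real vector $u$ is within $1/8$ of $\{0,1\}$ and each of these sums is within $1/8$ of $1$, then rounding $u$ gives a solution. Indeed, each rounded sum is an integer within $1/2$ of $1$.

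First define a DAG $H$. For each $i$ it has edges $Q_i\to Y_i$ and $Q'_i\to Y'_i$, and two *sources* $X_i$ and $X'_i$, each a parent of $Q_i$ and $Q'_i$. For each $e\in\mathcal E$ it has a source $X_e$ with children $Q_i$, $i\in e$. So $H$ has $9m$ edges.

Fix rationals $0<t\le1$ and $\Lambda\ge1$, and put $\sigma=t^3/(400\Lambda^3)$. A *check* is a source together with a linear form. We use the following checks.

| Source | Linear forms |
|---|---|
| $X_i$ | $Q_i-tX_i$; $\quad Q'_i-tX_i$; $\quad Y_i+Y'_i-t^2X_i$ |
| $X'_i$ | $Q_i-tX'_i$; $\quad tQ'_i-Y_i$; $\quad Y'_i$ |
| $X_e$ | $Q_i-tX_e$ for each $i\in e$; $\quad\sum_{i\in e}Y_i-t^2X_e$ |

Write $(X_{(k)},L_k)$ for the $k$th check. Let $A_k$ be the set of nodes of $H$, other than sources, that are ancestors of a node occurring in $L_k$. The graph $M$ is obtained from $H$ by adding a node $Z_k$ for each check, with the edges

- $Z_k\leftrightarrow U$ for each $U\in A_k$;
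- $Z_k\leftrightarrow Z_l$ whenever $l\ne k$ and $A_k\cap A_l\ne\emptyset$;
- $X\to Z_k$ for each source $X\ne X_{(k)}$ with a child in $A_k$.

The graph does not depend on $t$ or $\Lambda$, and $n\ge9m$.

Let $S$ be the covariance matrix when the nodes of $H$ are independent standard normal and
$$Z_k=L_k+\sigma\xi_k, \tag{2}$$
where the $\xi_k$ are further independent standard normal variables.

**Lemma 2** *$M$ is a MAG in which every node is adjacent to at most 45 others.*

**Proof:** There is no directed cycle. Every bi-directed edge has some $Z_k$ as an endpoint. The node $Z_k$ has no children, and its proper ancestors are sources, which have no spouses. So $M$ is ancestral.

An internal node of an inducing path has a child, so it is not a $Z_k$. Two consecutive internal nodes would be joined by a bi-directed edge, so there is at most one. A single internal node would be an ancestor of a node pointing into it, which is impossible. So $M$ is a MAG.

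Each $Q_i$ has five parents and lies in ten sets $A_k$. Each $Q'_i$ has two parents and lies in four. A set $A_k$ that contains $Y_i$ or $Y_i'$ also contains its parent. The node $Z_k$ for a form $\sum_{i\in e}Y_i-t^2X_e$ therefore has at most $6$ spouses in $H$, $27$ other spouses and $12$ parents. Any other $Z_k$ has at most $4+13+4$ neighbors, a source has at most $33$, and any other node has at most $16$. □

**Lemma 3** *If there is a solution, then some $\Sigma^*\in\mathcal N(M)$ has $D(S,\Sigma^*)\le nt^2$. The eigenvalues of both $S$ and $\Sigma^*$ lie in $[\sigma^2/n^2,\,16n^2]$.*

**Proof:** Let $u$ be a solution. Give $Q_i\to Y_i$ and $X'_i\to Q'_i$ the coefficient $tu_i$. Give $Q'_i\to Y'_i$ the coefficient $t(1-u_i)$, and give every other edge of $H$ the coefficient $t$. Let the errors in $H$ be independent standard normal, and define $Z_k$ by (2). Let $\Sigma^*$ be the resulting covariance matrix.

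Expand $L_k$ in the sources and the errors $\varepsilon_U$, $U\in A_k$. The coefficient of $X_{(k)}$ is zero. This is immediate for the forms $Q_i-tX$ and $Q'_i-tX$. For the other four kinds, in the order of the table, the coefficient is
$$t^2u_i+t^2(1-u_i)-t^2,\qquad t^2u_i-t^2u_i,\qquad t^2u_i(1-u_i),\qquad t^2\sum_{i\in e}u_i-t^2 .$$
Every other source in the expansion is a parent of $Z_k$. Hence $Z_k$ is a linear function of its parents plus an error, and this error is a combination of $\xi_k$ and the $\varepsilon_U$ with $U\in A_k$. It can be correlated only with errors of spouses of $Z_k$. Thus $\Sigma^*\in\mathcal N(M)$.

The conditional law of the $Z_k$ given the nodes of $H$ is the same under $S$ and $\Sigma^*$. So, with $B_H$ the coefficient matrix of $H$,
$$D(S,\Sigma^*)=\mathrm{tr}\big((I-B_H)^\top(I-B_H)\big)-|H|=\|B_H\|_F^2\le9mt^2 .$$

Finally, under either distribution $V=F\xi$ with $\xi$ standard normal. The entries of $F$ are at most $4$ in absolute value, and those of $F^{-1}$ are at most $1/\sigma$. This gives the eigenvalue bounds, and for $S$ it does not require a solution. □

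**Lemma 4** *Let $\Sigma\in\mathcal N(M)$ satisfy $S\approx_\Lambda\Sigma$, and let $\beta_i$ be its coefficient on $Q_i\to Y_i$. Then rounding $(\beta_i/t)_i$ gives a solution.*

**Proof:** All moments are taken under $\Sigma$. Let $\gamma_i$ be the coefficient on $Q'_i\to Y'_i$. By Theorem 1, $|\beta_i|\le(\mathrm{Var}\,Y_i/\mathrm{Var}\,Q_i)^{1/2}\le\Lambda$, and likewise $|\gamma_i|\le\Lambda$.

For a source $X$ and a linear form $L$, put $\mu_X(L)=\mathrm{Cov}(L,X)/\mathrm{Var}\,X$. A source is uncorrelated with the errors of all other nodes. Therefore
$$\mu_X(Y_i)=\beta_i\,\mu_X(Q_i),\qquad\mu_X(Y'_i)=\gamma_i\,\mu_X(Q'_i).$$

The parents of $Z_k$ are sources other than $X_{(k)}$, so $\mathrm{Cov}(Z_k,X_{(k)})=0$. Also $\mathrm{Var}(Z_k-L_k)\le\Lambda\sigma^2$ and $\mathrm{Var}\,X_{(k)}\ge1/\Lambda$. The Cauchy-Schwarz inequality gives
$$|\mu_{X_{(k)}}(L_k)|\le\eta:=\Lambda\sigma\qquad\text{for every }k .$$

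We apply this to each row of the table.

- For the source $X_i$, both $\mu(Q_i)$ and $\mu(Q'_i)$ are within $\eta$ of $t$. The third check then gives $|t(\beta_i+\gamma_i)-t^2|\le3\Lambda\eta$.
- For the source $X'_i$, the first two checks give $|t\mu(Q'_i)-t\beta_i|\le2\Lambda\eta$. The third gives $|\gamma_i\,\mu(Q'_i)|\le\eta$. Hence $|t\beta_i\gamma_i|\le3\Lambda^2\eta$.
- For the source $X_e$, we get $|t\sum_{i\in e}\beta_i-t^2|\le4\Lambda\eta$.

Put $u_i=\beta_i/t$ and $v_i=\gamma_i/t$. Since $\Lambda^2\eta/t^3=1/400$,
$$|u_i+v_i-1|\le0.01,\qquad|u_iv_i|\le0.01,\qquad\Big|\sum_{i\in e}u_i-1\Big|\le0.01 .$$
One of $|u_i|$ and $|v_i|$ is at most $0.1$, so $u_i$ is within $0.11$ of $\{0,1\}$. Rounding gives a solution. □

**Proof of Theorem 3:**

1. Take $t=2^{-n^c}/n$ and $\Lambda=3^{n^c+1}$. Then $S$ has polynomial bit length. If there is a solution, $\mathrm{dev}_M(S)\le2^{-n^c}$ by Lemma 3. If $\mathrm{dev}_M(S)\le n^c$, there is a solution by Lemmas 1(2) and 4.

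2. Suppose such an algorithm runs in time $n^c$, so that it reads at most $n^c$ observations. Take $t=n^{-c-1}/1000$ and $\Lambda=400^4$. For large $n$, the eigenvalue bounds of Lemma 3 meet the promise. Smaller instances are solved directly.

   Run the algorithm for $n^c$ steps on $M$ with observations drawn from $S$. By (2), these can be generated in polynomial time, to the precision read, with total variation error at most $0.001$. Round the output as in Lemma 4, and accept if the result is a solution. If there is no solution, we never accept.

   If there is a solution, take $\Sigma^*$ from Lemma 3. By Lemma 1(1), $n^c$ draws from $S$ and $n^c$ draws from $\Sigma^*$ are within total variation $0.001$. So with probability at least $0.66$, the output satisfies $TV(\hat\Sigma,\Sigma^*)\le0.99$, and hence $TV(\hat\Sigma,S)\le0.991$. By Lemmas 1(3) and 4 we then accept. Thus NP ⊆ BPP.

3. Choose $t$ and $\Lambda$ in the same way, and run the test on observations from $S$. If there is a solution, the test reports membership with probability at least $0.66$, by the same comparison with $\Sigma^*$. If there is none, Lemmas 1(3) and 4 give $TV(S,\Sigma)>0.995$ for all $\Sigma\in\mathcal N(M)$. The test then reports membership with probability at most $0.34$. Again NP ⊆ BPP.

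For the last statement, let $\bar S$ be the covariance matrix of $80n^2$ observations and let $\hat\Sigma$ be an MLE. With probability at least $0.9$ we have $D(\bar S,\Sigma^*)\le1/4$. On this event, $\Sigma^*\in\mathcal N(M)$ implies $\mathrm{dev}_M(\bar S)\le1/4$. In turn, $\mathrm{dev}_M(\bar S)\le1/4$ implies $TV(\hat\Sigma,\Sigma^*)\le1/2$, by Lemma 1(1) and the triangle inequality. So the MLE solves the task in 2, and comparing $\mathrm{dev}_M(\bar S)$ with $1/4$ solves the task in 3. □

### False modes and flat graphs

**Proof of Theorem 4:** The errors of $X,Q,Y,Z$ are $\xi_1,\xi_2,\xi_3$ and $\xi_2+\xi_3+\xi_4/7$, so $\Sigma^*\in\mathcal N(M)$, with $\alpha=1$ and $\beta=0$. Note that $Z=Q-X+Y+\xi_4/7$.

Define $\Sigma_1$ by
$$X=\xi_1,\qquad Q=-X+\sqrt5\,\xi_2,\qquad Y=-2Q+3\xi_3,\qquad Z=Q-X+Y+\xi_4/7 .$$
Here $Z=-\sqrt5\,\xi_2+3\xi_3+\xi_4/7$, so $\Sigma_1\in\mathcal N(M)$, with $\alpha=-1$. The law of $Z$ given the other nodes is the same as under $\Sigma^*$. Under $\Sigma^*$ we have $\mathrm{Var}(Q+X)=5$ and $\mathrm{Var}(Y+2Q)=9$. Hence $D(\Sigma^*,\Sigma_1)=\log45$.

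In a member of $\mathcal N(M)$ with $\alpha=0$, the node $X$ is independent of the rest. By Lemma 1(4), such a member has
$$D(S,\Sigma)\ge\log\big(S_{XX}(S^{-1})_{XX}\big).$$
At $S=\Sigma^*$ the right side is $\log51$. So for all $S$ near $\Sigma^*$, the matrix $\Sigma_1$ is better than every member with $\alpha=0$.

The minimum of $D(S,\cdot)$ over the closed set $\{\alpha\le0\}$ is therefore attained where $\alpha<0$, and it is a local minimum on $\mathcal N(M)$. It is not global, because global minimizers tend to $\Sigma^*$ as $S\to\Sigma^*$. □

**Proof of Theorem 5:** Let $T$ be a district and $P$ the set of parents of its nodes. By flatness, no node of $T$ is an ancestor of a node of $P$. So in every member of $\mathcal N(M)$, the errors $\varepsilon_T$ are independent of $V_P$. The law of $V_T$ given $V_P$ then has mean $B_TV_P$ and covariance $\Omega_T$, where $B_T$ and $\Omega_T$ are the relevant blocks of $B$ and $\Omega$.

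Let $\Gamma$ and $\Psi$ be the coefficients and the residual covariance of the unrestricted regression of $V_T$ on $V_P$ under $S$. Put
$$R(B_T)=(B_T-\Gamma)S_{PP}(B_T-\Gamma)^\top,\qquad g_T=D(\Psi,\Omega_T)+\mathrm{tr}\big(\Omega_T^{-1}R(B_T)\big).$$
Since $\det(I-B)=1$ and $\Omega$ is block diagonal over districts,
$$D(S,\Sigma)=c(S)+\sum_Tg_T, \tag{3}$$
where $c(S)$ does not depend on $\Sigma$. Each $g_T$ is twice the conditional divergence of $V_T$ given $V_P$. By the chain rule, $0\le g_T\le D(S,\Sigma)$.

1. If $S\in\mathcal N(M)$, then $\Gamma$ and $\Psi$ have the zero patterns required of $B_T$ and $\Omega_T$. The derivative of $g_T$ in the direction $\Gamma-B_T$ is $-2\,\mathrm{tr}(\Omega_T^{-1}R(B_T))$. So $B_T=\Gamma$ at a stationary point. The derivative in the direction $\Psi-\Omega_T$ is then $-\mathrm{tr}\big((\Omega_T^{-1}(\Psi-\Omega_T))^2\big)$. So $\Omega_T=\Psi$.

2. For each district, minimize $\mathrm{tr}(\Psi^{-1}R(B_T))$ and $\mathrm{tr}\big((\Psi^{-1}\Omega_T-I)^2\big)$ over matrices with the required zero patterns, $\Omega_T$ being symmetric. These are rational linear least squares problems. Call the solutions $\hat B_T$ and $\hat\Omega_T$.

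   Let $(B^\circ,\Omega^\circ)$ be an MLE and let $\delta=\mathrm{dev}_M(S)$. On $[1/2,2]$ we have $(\lambda-1)^2/8\le\phi(\lambda)\le2(\lambda-1)^2$, and outside this interval $\phi>1/32$. So the eigenvalues $\lambda_i^\circ$ of $\Psi^{-1}\Omega_T^\circ$ lie in $[1/2,2]$. The eigenvalues $\hat\lambda_i$ of $\Psi^{-1}\hat\Omega_T$ satisfy
   $$\sum(\hat\lambda_i-1)^2\le\sum(\lambda_i^\circ-1)^2\le8D(\Psi,\Omega_T^\circ)\le1/4 .$$
   Thus they lie in $[1/2,3/2]$, the matrix $\hat\Omega_T$ is positive definite, and $D(\Psi,\hat\Omega_T)\le16D(\Psi,\Omega_T^\circ)$. Moreover,
   $$\mathrm{tr}\big(\hat\Omega_T^{-1}R(\hat B_T)\big)\le2\,\mathrm{tr}\big(\Psi^{-1}R(B_T^\circ)\big)\le4\,\mathrm{tr}\big((\Omega_T^\circ)^{-1}R(B_T^\circ)\big).$$
   So each $g_T$ is at most $16\delta$ at our estimate. Applying (3) to the MLE gives $c(S)\le\delta$. Hence $D(S,\hat\Sigma)\le(16n+1)\delta$.

3. Apply part 2 to the sample covariance matrix, and use parts 1 and 5 of Lemma 1 with the triangle inequality. By the eigenvalue promise, reading polynomially many digits of each observation affects only the constant. □

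**Proof of Theorem 6:** We pass through low-rank matrix completion, whose hardness goes back to [Peeters, 1996]. We need a version that tolerates error, so we give the reduction in full.

Start from $\mathcal E$ as above. Let $\rho=2m+1$, and let $b_0,b_i,b'_i$ $(i=1,\dots,m)$ be the standard basis of $\mathbb R^\rho$. Consider the matrix
$$E=\begin{pmatrix}I_\rho&U\\ F&G\end{pmatrix}$$
with free entries $u_i,v_i,w_i,w'_i$. The two columns of $U$ are
$$b_0+\sum_i(u_ib_i+b'_i)\qquad\text{and}\qquad b_0+\sum_iv_ib'_i .$$
The rows of $(F\mid G)$ are
$$(w_ib_0+b_i-b'_i\mid0,0),\qquad(w'_ib'_i-b_i\mid0,0),\qquad\Big(\sum_{i\in e}b_i\;\Big|\;1,0\Big),$$
for all $i$ and all $e\in\mathcal E$. Each free entry occurs exactly once.

The entries of $G-FU$ are minors of $E$ of order $\rho+1$. Apart from signs and zeros, they are
$$u_i+w_i-1,\qquad w_i-v_i,\qquad w'_i-u_i,\qquad w'_iv_i,\qquad\sum_{i\in e}u_i-1 .$$
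If $u$ is a solution, all of them vanish for $v_i=w_i=1-u_i$ and $w'_i=u_i$. Then $E$ has rank $\rho$ and entries in $\{0,\pm1\}$. Conversely, suppose all are at most $0.01$ in absolute value. Then $\min(|w'_i|,|v_i|)\le0.1$, so $u_i$ is within $0.12$ of $\{0,1\}$, and rounding gives a solution.

Let $M$ have a node $X_j$ for each column of $E$ and a node $Y_i$ for each row. Join all the $Y_i$ by bi-directed edges, and add $X_j\to Y_i$ when position $(i,j)$ is free. This is a MAG. Let $S$ be the covariance matrix of a standard normal vector $X$ and $Y=E_0X+\sigma\xi$. Here $E_0$ has its free entries set to zero, $\xi$ is an independent standard normal vector, and $0<\sigma\le1$. Minimizing first over $\Omega$ gives
$$\mathrm{dev}_M(S)=\min_E\log\det(I+\sigma^{-2}EE^\top),$$
where the minimum is over all values of the free entries.

If there is a solution, this is at most $\rho\log\sigma^{-2}+\rho\log(2n^2)$. By the Cauchy-Binet formula, the determinant is at least $\sigma^{-2(\rho+1)}$ times the square of any minor of order $\rho+1$. So if there is no solution, $\mathrm{dev}_M(S)\ge(\rho+1)\log\sigma^{-2}-\log10^4$. A value of $\sigma$ with polynomial bit length makes the gap exceed $2n^c$.

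Finally, replace the edges $X_j\to Y_i$ by bi-directed edges one at a time. At each step $X_j$ has no parents, its other spouses are spouses of $Y_i$, and there are no directed paths of length two. So the edge is blanketed, and by Theorem 2 the model does not change. □

### Uniqueness of the estimate

An *obstruction* is a path of one of two kinds:

- **(A)** $Z\ast\!\!\to X\leftrightarrow Y\leftarrow\!\!\ast\,W$, where $Z$ is not adjacent to $Y$ and $W$ is not adjacent to $X$;
- **(B)** a discriminating path $W\ast\!\!\to Q_1\leftrightarrow\dots\leftrightarrow Q_k\leftrightarrow X\leftrightarrow Y$, where $W$ is not adjacent to $X$.

[Evans, 2023] used similar configurations to find inequality constraints in models that are not equivalent to a DAG.

**Lemma 5** *If a MAG $M$ has an obstruction, then the MLE is not unique for some positive definite $S$.*

**Proof:** In case (A), let $X=-W+\sigma\xi_1$ and $Y=-Z+\sigma\xi_2$. In case (B), let $W=-X-Y+\sigma\xi_1$. All other nodes and the $\xi_i$ are independent standard normal. The resulting $S$ has determinant $\sigma^4$ in case (A) and $\sigma^2$ in case (B). It is block diagonal, and its blocks with more than one node are $\{X,W\}$ and $\{Y,Z\}$ in case (A), and $\{W,X,Y\}$ in case (B).

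Suppose the MLE $\hat\Sigma$ is unique. Changing the signs of one block preserves both $S$ and the model, so $\hat\Sigma$ has the same block structure.

In case (A), the nodes $X$ and $W$ are independent given some set of nodes, and that set is independent of $(X,W)$. So they are uncorrelated, as are $Y$ and $Z$. Thus $\hat\Sigma$ is diagonal, and $D(S,\hat\Sigma)\ge4\log(1/\sigma)$ by Lemma 1(4).

In case (B), the same reasoning shows that $W$ is independent of $X$ given $\emptyset$ or $\{Y\}$, and independent of $Y$ given $\emptyset$ or $\{X\}$. These are two independent homogeneous linear equations in $\hat\Sigma_{WX}$ and $\hat\Sigma_{WY}$, so both entries vanish. Hence $D(S,\hat\Sigma)\ge2\log(1/\sigma)$.

We now exhibit a better fit. Let $C$ be the set of endpoints of the bi-directed edges of the obstruction. Let $\Omega_0$ be the Laplacian of these edges on $C$, and the identity on the other nodes. Its kernel is spanned by the indicator vector of $C$. Put $\Omega=\Omega_0+\sigma^2I$. Give each directed edge of the obstruction the coefficient $-1$, and in case (B) give each $Q_i\to Y$ the coefficient $1$. All other coefficients are zero.

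The sum over $C$ of the entries of $(I-B)V$ is $X+Y+Z+W$ in case (A), and $W+X+Y$ in case (B). Under $S$ it has variance $O(\sigma^2)$. The resulting $\Sigma\in\mathcal N(M)$ therefore has $\mathrm{tr}(\Sigma^{-1}S)=O(1)$ and $\log\det\Sigma=2\log\sigma+O(1)$ as $\sigma\to0$. So $D(S,\Sigma)$ is $2\log(1/\sigma)+O(1)$ in case (A), and $O(1)$ in case (B). For small $\sigma$ this contradicts the optimality of $\hat\Sigma$. □

**Lemma 6** *If a MAG has a bi-directed edge and no obstruction, then some bi-directed edge is blanketed against one of its endpoints.*

**Proof:** Suppose not. Call an ordered pair $(X,Y)$ with $X\leftrightarrow Y$ *witnessed* if $Z\ast\!\!\to X$ for some $Z\ne Y$ that is not adjacent to $Y$. We first make two observations.

*First, every pair $(X,Y)$ with $X\leftrightarrow Y$ is witnessed or satisfies one of:*

- *(i) some parent of $X$ is a spouse of $Y$;*
- *(ii) some spouse of $X$ is a child of $Y$.*

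Indeed, the edge is not blanketed against $X$, and a parent of $X$ cannot be a child of $Y$. By Definition 3, the only remaining possibility is a discriminating path $W\ast\!\!\to Q_1\leftrightarrow\dots\leftrightarrow Q_k\leftrightarrow X\leftrightarrow Y$. It is not an obstruction, so $W$ is adjacent to $X$. If $X\to W$, the path would be inducing between the non-adjacent nodes $W$ and $Y$. So $W\ast\!\!\to X$, and the pair is witnessed.

*Second, if $(X,Y)$ is witnessed and $X\to X'\leftrightarrow Y$, then $(X',Y)$ is witnessed.* Let $Z$ be the witness. It is adjacent to $X'$, since otherwise $Z\ast\!\!\to X\leftrightarrow Y\leftrightarrow X'$ would be an obstruction of kind (B). The edge is not $X'\to Z$, since $X$ is not an ancestor of $Z$. So $Z\ast\!\!\to X'$.

Number the nodes so that parents precede children. A pair $(X,Y)$ that minimizes the number of $X$ minus the number of $Y$ satisfies neither (i) nor (ii), so witnessed pairs exist. Choose a witnessed pair $(X,Y)$ with $X$ as late as possible.

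Take a longest directed path $Y_l\to\dots\to Y_0=Y$ whose nodes are all spouses of $X$. Then $(Y_l,X)$ does not satisfy (i). If it were witnessed, the second observation, applied along the path, would show that $(Y,X)$ is witnessed. The witnesses of $(X,Y)$ and $(Y,X)$ would then form an obstruction of kind (A).

So $(Y_l,X)$ satisfies (ii), that is, $X\to X'\leftrightarrow Y_l$ for some $X'$. We claim that $X'\leftrightarrow Y$. This is clear if $l=0$. Otherwise $X'\leftrightarrow Y_l\leftrightarrow X\leftrightarrow Y$ is an inducing path, so $X'$ is adjacent to $Y$. The edge $X'\to Y$ would make $X$ an ancestor of its spouse $Y$. The edge $Y\to X'$ would make $Y_l$ an ancestor of its spouse $X'$. This proves the claim.

By the second observation, $(X',Y)$ is witnessed. This contradicts the choice of $X$. □

**Proof of Theorem 7:** Statement 4 implies 3 by Theorem 2. For a DAG, the likelihood equations are those of separate regressions and have exactly one solution, so 3 implies 2. An MLE exists and is a stationary point, so 2 implies 1.

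Assume 1. Every MAG equivalent to $M$ has the same model, so by Lemma 5 none of them has an obstruction. As long as a bi-directed edge remains, Lemma 6 and Theorem 2 let us replace one by a directed edge and stay in the equivalence class. The process ends in a DAG, which proves 4. □

## References

[Améndola *et al.*, 2024] C. Améndola, R.A. Dinu, M. Michałek, and M. Vodička. On the maximum likelihood degree for Gaussian graphical models. arXiv:2410.07007, 2024.

[Anderson, 1973] T.W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics*, 1:135–141, 1973.

[Chaudhuri *et al.*, 2007] S. Chaudhuri, M. Drton, and T.S. Richardson. Estimation of a covariance matrix with zeros. *Biometrika*, 94:199–216, 2007.

[Chickering, 1995] D.M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence*, pages 87–98, 1995.

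[Claassen and Bucur, 2022] T. Claassen and I.G. Bucur. Greedy equivalence search in the presence of latent confounders. In *Uncertainty in Artificial Intelligence*, 2022.

[Drton and Richardson, 2004] M. Drton and T.S. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika*, 91:383–392, 2004.

[Drton and Richardson, 2008] M. Drton and T.S. Richardson. Graphical methods for efficient likelihood inference in Gaussian covariance models. *Journal of Machine Learning Research*, 9:893–914, 2008.

[Drton *et al.*, 2009] M. Drton, M. Eichler, and T.S. Richardson. Computing maximum likelihood estimates in recursive linear models with correlated errors. *Journal of Machine Learning Research*, 10:2329–2348, 2009.

[Evans, 2023] R.J. Evans. Latent-free equivalent mDAGs. *Algebraic Statistics*, 14, 2023. arXiv:2209.06534.

[Garey and Johnson, 1979] M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, San Francisco, 1979.

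[Hu and Evans, 2024] Z. Hu and R.J. Evans. A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777, 2024.

[Peeters, 1996] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16:417–431, 1996.

[Pitt and Valiant, 1988] L. Pitt and L.G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35:965–984, 1988.

[Rantanen *et al.*, 2021] K. Rantanen, A. Hyttinen, and M. Järvisalo. Maximal ancestral graph structure learning via exact search. In *Uncertainty in Artificial Intelligence*, 2021.

[Richardson and Spirtes, 2002] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

[Tian, 2005] J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. In *Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1428.

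[Triantafillou and Tsamardinos, 2016] S. Triantafillou and I. Tsamardinos. Score-based vs constraint-based causal learning in the presence of confounders. In *UAI Workshop on Causation: Foundation to Application*, 2016.

[Zellner, 1962] A. Zellner. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57:348–368, 1962.

[Zhang and Spirtes, 2005] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1419.

[Zhang *et al.*, 2014] Y. Zhang, M.J. Wainwright, and M.I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Conference on Learning Theory*, 2014.

[Zwiernik *et al.*, 2017] P. Zwiernik, C. Uhler, and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society, Series B*, 79:1269–1292, 2017.
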